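# Coevolutionary Dynamics: A Diffusion Approximation That Holds until Fixation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fokker–Planck equation of evolutionary game dynamics is used to predict which strategies take over a population, often at times far beyond the reach of existing error estimates. We bound its error for well-mixed populations of size $N$ with a fixed number of strategies, bounded payoffs, selection strength $w$ and no mutation. The error is the total variation distance between large random samples. For the local update rule in any asymmetric conflict, chaotic or not, it is $O((w^2\ln N)^{1/4})$, uniformly in time and in the initial state. The fixation probabilities obey the same bound. Thus $w\ll(\ln N)^{-1/2}$ suffices, while $w\to0$ is necessary. For the Moran process in asymmetric conflicts, the bound gains a factor $e^{O(Nw^2)}$ and still covers the drift reversal. In arbitrary games, $w\ll(\ln N)^{-1/2}$ guarantees accuracy for $o(w^{-3})$ generations. Finally, samples from the two microscopic processes become indistinguishable in every asymmetric conflict when $Nw^2\to0$. The Battle of the Sexes shows that this scale is sharp.

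---

Selection and chance together decide which strategy takes over a finite population. Traulsen, Claussen and Hauert [1] combined them by expanding the master equation of a microscopic update rule into a Fokker–Planck equation; see [2] for more than two strategies. Its drift is the standard replicator dynamics for their local update rule, and the adjusted replicator dynamics for the Moran process. In the Battle of the Sexes, the Moran process shows a drift reversal at a critical population size, which Claussen estimated to be of order $w^{-2}$ [3].

The expansion, however, is local in time. Fixation can take of order $N$ generations. Meanwhile the populations run through of order $Nw$ oscillations, which may be chaotic [4] and may pass close to the absorbing boundary. The classical diffusion limit keeps $Nw$ bounded [5,6], and it has been quantified for two strategies [7]. Kurtz's pathwise approximation allows fixed $w$, but its error bound grows exponentially in time [8]. Long-time estimates exist without selection [9] and near exponentially stable equilibria [10]. The standard replicator dynamics of an asymmetric conflict has no such interior equilibrium, because it preserves volume [11]. Moreover, the Fokker–Planck equation can misjudge rare events [12,13], and the analysis of its linearized form has led to the criterion $w\ll N^{-1/2}$ [13].

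We show that the error is controlled by the rate at which the deterministic flow contracts volume, with no assumption on the stability of its orbits. If volume is preserved, the approximation holds for all times under almost any weak selection.

Consider one or several well-mixed populations of $N$ individuals each. There are $d$ strategies in total, and each belongs to one population. We write $i\sim j$ for distinct strategies of the same population. Sums over $i\sim j$ run over ordered pairs, and sums over $\{i,j\}$ over the corresponding unordered pairs. Let $n_i$ be the number of $i$ players and $x=n/N$. The *microscopic process* jumps as
$$n\to n+e_i-e_j\quad\text{at rate}\quad n_in_j\,p_{ji}(x),\qquad i\sim j. \tag{1}$$
Its generator is denoted by $L$. One time unit corresponds to $N$ generations. The use of continuous time does not affect fixation probabilities. We assume throughout that
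$$p_{ji}=\tfrac12+w\,g_{ji},\qquad \|g_{ji}\|_{C^2}\le\Lambda,\qquad \frac1N\le w\le\frac1{4\Lambda}, \tag{2}$$
with $\Lambda\ge1$. The functions $g_{ji}$ may depend on $N$ and $w$, so weaker selection is covered by shrinking them. Positive constants $c,C$ depend only on $d$ and $\Lambda$, and in the examples on the bound for the payoffs $\pi_i$.

The local update rule is $p_{ji}=\frac12+\frac w2(\pi_i-\pi_j)$. The Moran process is $p_{ji}=f_i/(2\langle f\rangle)$, where $f_i=1+2w\pi_i$ and $\langle f\rangle$ is the mean fitness in the population of $i$. These are the rules of [1], with $w$ and the clock normalized so that their drifts agree to first order. For bounded payoff matrices and small $w$, both satisfy (2).

The Fokker–Planck equation of [1,2] belongs to the generator
$$\mathcal L=\sum_{i\sim j}x_ix_j\,p_{ji}(x)\Big[N(\partial_i-\partial_j)+\tfrac12(\partial_i-\partial_j)^2\Big]. \tag{3}$$
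By the *diffusion* we mean any solution of the martingale problem for $\mathcal L$ on the product of simplices. Solutions exist by the positive maximum principle [5], and uniqueness is not needed.

Put $S=Nw$ and $s_{ij}=g_{ji}-g_{ij}$. The drift in (3) is $\dot x_i=Sx_i\sum_{j\sim i}x_js_{ij}$. It contracts the volume $\prod_i dx_i/x_i$ at a rate of at most
$$V=S\max_x\Big[-\sum_{\{i,j\}}x_ix_j(\partial_i-\partial_j)s_{ij}(x)\Big]\ge0. \tag{4}$$

Start both processes in the same state, and draw $K$ individuals from each population at time $t$. For the microscopic process we draw without replacement. For the diffusion we draw independently according to its frequencies. Set
$$\delta=(w^2\ln N)^{1/4}.$$
Let $\Delta(t)$ be the largest total variation distance between the two sample distributions over all $K\le\min(\delta,1)N$. This range includes all $K\le\sqrt N$. Both processes converge to a state in which every population has a single strategy, as shown below. Let $\Delta(\infty)$ be the total variation distance between their fixation probabilities.

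**Theorem 1.** *Assume (2). Let $t\ge0$ and*
$$\varepsilon=\big[w^2\ln N+w^2(1+V)\,t\big]^{1/4}.$$
*Then $\Delta(t')\le C\varepsilon$ for all $t'\le t$. If the microscopic process has reached fixation by time $t$ with probability at least $1-\beta$, then $\Delta(t')\le C(\varepsilon+\beta)$ for all $t'\in[0,\infty]$.*

**Theorem 2.** *Assume (2). From every initial state, the mean fixation time of the microscopic process is at most $e^{C(1+V)}$, and*
$$\sup_{0\le t\le\infty}\Delta(t)\le C\,e^{CV}(w^2\ln N)^{1/4}.$$

In an *asymmetric conflict*, the payoff of a strategy depends only on the other populations. Equation (4) gives three cases.

(i) *Local update in asymmetric conflicts.* Here $V=0$, so the Fokker–Planck equation is accurate for all times whenever $w^2\ln N\to0$. The same holds for the local update in a symmetric matrix game with $a_{ii}+a_{jj}\ge a_{ij}+a_{ji}$ for all $i,j$.

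(ii) *Moran process in asymmetric conflicts.* Here $(\partial_i-\partial_j)\,ws_{ij}=-(f_i-f_j)^2/(2\langle f\rangle^2)$, so $V\le CNw^2$. As $N\to\infty$, the equation is accurate for all times if $Nw^2\le c\ln N$. This range contains the drift reversal.

(iii) *Arbitrary games.* We always have $V\le CNw$. If $w^2\ln N\to0$, the equation is accurate for $o(w^{-3})$ generations. It remains accurate forever if fixation occurs within that time with probability tending to one.

The method also compares the two update rules with each other.

**Theorem 3.** *Consider an asymmetric conflict in which the Moran process and the local update both satisfy (2), and start them in the same state. At every time, their samples of size $K\le\min(\delta,1)N$ differ in total variation by at most $C(\delta+Nw^2)$. So do their fixation probabilities.*

The idea of the proofs is that a sample of size $K$, from either process, behaves like an entire population of size $K$ with the same value of $S$. Without selection this is the classical sampling consistency of the Moran model [14]. With selection there is a defect, which we bound by the entropy production of the sample. Volume preservation limits the total entropy production. Bounding a discretization error by Fisher information is an idea used in [15], and hierarchies of entropy estimates for samples appear in [16]. The bound on fixation times is a discrete, degenerate analogue of exit time estimates for incompressible flows [17].

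***Volume in a finite population.*** The discrete counterpart of the volume is the Ewens-type weight $\mu(n)=\prod_{i:n_i>0}(Nn_i)^{-1}$. We claim that
$$\mu L\le(V+C)\,\mu. \tag{5}$$
A replacement of $j$ by $i$ enters $n$ from $n'=n-e_i+e_j$, and this requires $n_i\ge2$. The ratio $\mu(n')n_i'n_j'/\mu(n)$ equals $n_in_j$ if $n_j\ge1$. It equals $n_i/N\le1$ if $n_j=0$. Hence
$$\frac{\mu L}{\mu}(n)\le C+\sum_{i\sim j:\ n_in_j>0}n_in_j\Big[p_{ji}\Big(x-\frac{e_i-e_j}N\Big)-p_{ji}(x)\Big].$$
By (4), the first-order Taylor terms sum to at most $V$. The remainder is $O(w)$. This proves (5).

***The equation for a sample.*** Let $X$ be the frequency vector of either process. Let $\rho$ be the distribution of the composition of a sample of size $K\le N/2$. We assume that
$$\eta:=S/K\le\eta_0,$$
where $\eta_0$ is a sufficiently small constant. Note that $w\le\eta$ and $K\ge1/\eta_0$.

We may assume that all samples have positive probability at all times. To arrange this, mix the law of the process with a small multiple of the law of a process started uniformly on the states $n/N$. Positivity is then clear for (1). For the diffusion it follows from $\mathcal LM_n\ge-C_NM_n$, where $M_n(x)$ is the multinomial probability of the sample $n$ and $C_N$ may depend on $N$. None of our estimates depends on the mixing weight, which we send to zero at the end.

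A *short sample* $m$ is the composition left after removing the last individual drawn from one population. Let $\alpha$ be the strategy of that individual. Sums over $m$ include the choice of the population, and $i,j$ then range over its strategies. Write $1_m$ for the indicator of $m$, $P(m)$ for its probability, and $P(m,i)$ for the probability of $m$ together with $\alpha=i$.

The net probability current from $m+e_j$ to $m+e_i$ is
$$J_{ji}=K\,E\Big[1_m\Big\{\tilde p_{ji}(X)\,(m_i1_{\alpha=j}-m_j1_{\alpha=i})+S\,X_js_{ij}(X)\,1_{\alpha=i}\Big\}\Big]. \tag{6}$$
Here $\tilde p_{ji}=p_{ji}$ for the microscopic process, and $\tilde p_{ji}=(p_{ij}+p_{ji})/2$ for the diffusion.

For the diffusion, (6) follows by applying $\mathcal L$ to $\bar u=\sum_nu(n)M_n$ and using
$$(\partial_i-\partial_j)\bar u=K\sum_mM_m\,[u(m+e_i)-u(m+e_j)],$$
$$x_ix_j(\partial_i-\partial_j)M_m=(m_ix_j-m_jx_i)M_m .$$

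For the microscopic process, label the individuals at random and follow the first $K$ labels in each population. Every $j$ player copies every $i$ player at rate $p_{ji}(X)$, so the labels remain exchangeable. The one-way current is $KE[1_m1_{\alpha=j}NX_ip_{ji}(X)]$. Moreover,
$$P(\alpha=j\mid X,m)=\frac{NX_j-m_j}{N-K+1}. \tag{7}$$
Thus $1_{\alpha=j}(NX_i-m_i)$ and $1_{\alpha=i}(NX_j-m_j)$ have the same conditional mean. Using this and subtracting the reverse current gives (6).

The *reference process* is the process (1) with population size $K$ and $p^0_{ji}=\frac12+\frac\eta2s_{ij}$. It satisfies (2) with $(K,\eta)$ in place of $(N,w)$, and it has the same $V$. Let $L^0$ be its generator. Put $x^i=(m+e_i)/K$ and
$$F_{ji}=Km_iP(m,j)=\rho(m+e_j)\,m_i(m_j+1).$$
If the reference process had distribution $\rho$, its current would be
$$J^0_{ji}=F_{ji}\,p^0_{ji}(x^j)-F_{ij}\,p^0_{ij}(x^i).$$
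Define the defects and their weights by
$$R_i(m)=\sum_{j\sim i}(J_{ji}-J^0_{ji}),\qquad W_i(m)=Km_iP(m)+K^2P(m,i).$$
Then $\sum_iR_i(m)=0$ and $F_{ij}+F_{ji}\le W_i$. Finally, with $0/0=0$, define the discrete Fisher information
$$I_K=\sum_m\sum_{\{i,j\}}\frac{(F_{ji}-F_{ij})^2}{F_{ji}+F_{ij}}\le dK^2 .$$

**Lemma 1.** *We have $|R_i|\le C\eta W_i$ and*
$$\sum_{m,i}\frac{R_i^2}{W_i}\le C\eta^2\,(1+I_K+I_{K+1}).$$

*Proof.* Since $\eta F_{ij}=KS\,x^i_jP(m,i)$, we can write $J_{ji}-J^0_{ji}=A_1+A_2+A_3$ with
$$\begin{aligned}
A_1&=K\,E\big[1_m\,\gamma(X)\,(m_i1_{\alpha=j}-m_j1_{\alpha=i})\big],\qquad \gamma=\tilde p_{ji}-p^0_{ji}(x^i),\\
A_2&=KS\,P(m,i)\,\big\{E[X_js_{ij}(X)\mid m+e_i]-x^i_js_{ij}(x^i)\big\},\\
A_3&=F_{ji}\,\big[p^0_{ji}(x^i)-p^0_{ji}(x^j)\big].
\end{aligned}$$
Here we used that, given the composition of a sample, the order of the draws carries no information on $X$. As $\|\gamma\|_{C^1}\le C\eta$, each term is at most $C\eta W_i$ in absolute value. This is the first claim.

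For the second claim, let $y$ be the vector of frequencies in a short or full sample, and put $Z=\sum_l(X_l-y_l)^2/(X_l+y_l)$. Then
$$|X-y|^2\le2Z,\qquad EZ^2\le C/K^2. \tag{8}$$
Indeed, given $X$, the second and fourth moments of $y_l-X_l$ are at most $CX_l/K$ and $C(X_l^2/K^2+X_l/K^3)$. These binomial bounds also hold without replacement, which can only lower the mean of a convex function of the sample sum [18]. The square of the $l$th term of $Z$ is at most $(X_l-y_l)^2$, and also at most $(X_l-y_l)^4/X_l^2$. Use the first bound if $X_l<1/K$ and the second otherwise.

*The term $A_3$.* We have $|A_3|\le C\eta F_{ji}/K$. Hence $A_3^2/W_i\le C\eta^2P(m)$, and the total contribution is at most $C\eta^2$.

*The term $A_1$.* Let $y$ be the frequencies in $m$, and split $\gamma(X)=\gamma(y)+[\gamma(X)-\gamma(y)]$. The first part gives $\gamma(y)(F_{ji}-F_{ij})$, which contributes at most $C\eta^2I_K$.

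Given $X$ and $m$, the mean of $m_i1_{\alpha=j}-m_j1_{\alpha=i}$ is $m_iX_j-m_jX_i$, multiplied by $1$ or by $N/(N-K+1)\le2$. The second part is therefore bounded by
$$C\eta K^2\,E\big[1_m\,|X-y|\,|y_iX_j-y_jX_i|\big].$$
In both processes $P(\alpha=i\mid X,m)\ge X_i-y_i$, so $W_i\ge cK^2E[1_m(X_i+y_i)]$. Also $(y_iX_j-y_jX_i)^2\le C(X_i+y_i)Z$. By the Cauchy–Schwarz inequality and (8), this part contributes at most $C\eta^2K^2EZ^2\le C\eta^2$.

*The term $A_2$.* By Taylor's formula, the expression in braces is at most $C\zeta(m+e_i)$ in absolute value, where
$$\zeta(n)=\big|E[X\mid n]-n/K\big|+E\big[|X-n/K|^2\,\big|\,n\big].$$
Thus $A_2$ contributes at most $CS^2E\zeta^2$. The second summand of $\zeta$ has mean square at most $C/K^2$, by (8) and Jensen's inequality.

For the first summand, fix a strategy $i$. Let $m'$ be a short sample of level $K+1$, with $K$ individuals from the population of $i$. Put $y_i=m'_i/K$ and $\bar x_i=P(\alpha=i\mid m')$. The difference $E[X_i\mid m']-y_i$ equals $\bar x_i-y_i$ for the diffusion. By (7), it equals $(1-K/N)(\bar x_i-y_i)$ for the microscopic process. At level $K+1$,
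$$\sum_{j\sim i}(F_{ij}-F_{ji})=K(K+1)P(m')(\bar x_i-y_i),$$
$$\sum_{j\sim i}(F_{ij}+F_{ji})\le2K(K+1)P(m').$$
Cauchy–Schwarz gives $E(\bar x_i-y_i)^2\le2I_{K+1}/K^2$. The draws that form $m'$ include those that form the $K$-sample $n$, and $y_i=n_i/K$. By Jensen's inequality, the same bound holds for the mean square of $E[X_i\mid n]-n_i/K$. So $A_2$ contributes at most $C\eta^2(1+I_{K+1})$. ∎

***Entropy production.*** Let $\sigma$ be a positive function on samples, possibly depending on time. Put $z=\ln(\rho/\sigma)$, $H=\sum_n\rho(n)z(n)$ and
$$\mathcal D=\sum_{n\ne n'}\rho(n)L^0(n,n')\,\psi\big(z(n')-z(n)\big),\qquad\psi(v)=e^v-1-v .$$

**Lemma 2.** *If $\eta_0$ is small enough, then*
$$\dot H\le-\tfrac12\mathcal D+\sum_n\rho\,\frac{\sigma L^0-\dot\sigma}{\sigma}+C\eta^2(1+I_K+I_{K+1}). \tag{9}$$

*Proof.* For each $m$, let $k$ be a most frequent strategy in the shortened population, so that $m_k\ge cK$. Put $v_i=z(m+e_i)-z(m+e_k)$. Differentiating $H$ and using $\sum_iR_i=0$ gives
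$$\dot H=-\mathcal D+\sum_n\rho\,\frac{\sigma L^0-\dot\sigma}{\sigma}+\sum_{m,i}R_iv_i .$$
Let $h(v)=\min(v^2,|v|)$. Since $\psi\ge ch$ and $p^0\ge\frac14$,
$$\mathcal D\ge c\sum_m\sum_{i\sim j}F_{ji}\,h(v_i-v_j). \tag{10}$$

We claim that $\sum_{m,i}W_ih(v_i)\le C\mathcal D$. First, $v_k=0$, and $K^2P(m,i)\le CF_{ik}$ for $i\ne k$. This handles the second summand of $W_i$. Next, $h(v+v')\le4h(v)+4h(v')$ and $m_i\le m_k$, so
$$Km_iP(m,j)\,h(v_i)\le4Km_iP(m,j)\,h(v_i-v_j)+4Km_kP(m,j)\,h(v_j).$$
Each nonzero term on the right occurs in (10), up to a constant factor. Summing over $j$ proves the claim.

If $|R|\le aW$, then $|Rv|\le aWh(v)+R^2/(aW)$, as one sees by separating $|v|\ge1$ from $|v|<1$. Choose a constant $a$ such that $a\sum W_ih(v_i)\le\mathcal D/2$. For small $\eta_0$, Lemma 1 gives $|R_i|\le aW_i$, and then (9). ∎

We apply (9) twice, first to bound the Fisher information and then to bound the error.

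**Lemma 3.** *Let $B=\ln N+(1+V)t$ and $S/\eta_0\le K\le N/4$. Let $\sigma_t$ be the distribution of the reference process started from $\rho_0$. Then*
$$\|\rho_t-\sigma_t\|_{\rm TV}\le C\eta\sqrt B .$$

*Proof.* First allow any $K$ with $S/\eta_0\le K\le N/2$, and take $\sigma(n)=\prod_{n_i>0}(Kn_i)^{-1}$. Then $|H|\le C\ln N$. By (5), applied to the reference process, the middle term of (9) is at most $V+C$. We show that
$$I_K\le C(1+\mathcal D). \tag{11}$$

If $m_i,m_j\ge1$, then $F_{ij}/F_{ji}=e^{v_i-v_j}$. The corresponding term of $I_K$ is
$$(F_{ij}+F_{ji})\tanh^2\frac{v_i-v_j}2\le(F_{ij}+F_{ji})\,h(v_i-v_j).$$
If $m_i=0<m_j$, the term is $F_{ij}=m_j\rho(m+e_i)$. When $v_i-v_j\ge1$, this is at most $F_{ij}h(v_i-v_j)$. Otherwise it is at most
$$e\,m_j\,\rho(m+e_j)\,\frac{\sigma(m+e_i)}{\sigma(m+e_j)}=e\,\frac{m_j+1}K\,\rho(m+e_j),$$
and these quantities have a bounded sum. Terms with $m_i=m_j=0$ vanish. Now (10) gives (11).

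Write $\mathcal I_K=\int_0^tI_K$. Integrate (9), use (11), and absorb the term $C\eta^2\mathcal I_K$. For small $\eta_0$ we obtain
$$\mathcal I_K\le CB+\tfrac12\,\mathcal I_{K+1}.$$
Iterate this up to level $\lfloor N/2\rfloor+1$, where $\mathcal I\le dN^2t$. For $K\le N/4$ it follows that
$$\mathcal I_K+\mathcal I_{K+1}\le CB+C\,2^{-N/4}N^2t\le CB .$$

Now take $\sigma_t$ as in the statement. The middle term of (9) vanishes and $H(0)=0$, so $H(t)\le C\eta^2B$. Pinsker's inequality, $2\|\rho-\sigma\|_{\rm TV}^2\le H$, finishes the proof. ∎

***Proof of Theorem 1.*** The microscopic process clearly reaches fixation. For the diffusion and a sufficiently large integer $\ell$, equation (3) gives
$$\mathcal Lx_i^\ell\ge\ell\Big[\frac{\ell-1}4-2\Lambda S\Big]x_i^{\ell-1}(1-x_i)\ge x_i^{\ell-1}(1-x_i).$$
So $X_i^\ell$ is a bounded submartingale, and $E\int_0^\infty X_i^{\ell-1}(1-X_i)\,dt\le1$. Hence $X_i$ converges to $0$ or $1$ almost surely, and $\Delta(\infty)$ is well defined.

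We may assume that $\varepsilon$ is smaller than a suitable constant, since $\Delta\le1$. Choose $K=\lceil\varepsilon N\rceil$. From $1/N\le w\le\varepsilon^2$ and $\varepsilon^4=w^2B$ we get
$$K\le2\varepsilon N,\qquad\eta\le\varepsilon,\qquad\eta\sqrt B\le\varepsilon .$$
By Lemma 3, up to time $t$ each of the two sample distributions is within $C\varepsilon$ of the reference process started from its own initial value. The generator $L^0$ is the same in both cases.

The initial values correspond to drawing with and without replacement. For an urn with $N$ balls of at most $d$ colors, their distance is at most $2dK/N$ [19]. The initial distance is therefore at most $C\varepsilon$, and the reference dynamics cannot increase it. Passing to a smaller sample cannot increase a distance either, and $K\ge\delta N$. This proves the first assertion.

Call a sample *pure* if it contains one strategy from each population. Let $n^*$ be pure, let $k$ be one of its strategies, and put $m=n^*-e_k$. By (6), the net current from $m+e_i$ into $n^*$ is
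$$K\,E\big[1_m1_{\alpha=i}\{(K-1)\tilde p_{ki}-SX_ks_{ik}\}\big]\ge0 .$$
So the probability of each pure sample is nondecreasing. Consequently,
$$\|\rho_{t'}-\rho_t\|_{\rm TV}\le\rho_t(\text{not pure})\qquad\text{for }t'\ge t. \tag{12}$$
The right side is at most $\beta$ for the microscopic process, and hence at most $\beta+C\varepsilon$ for the diffusion. This gives the second assertion for finite $t'$. Letting $t'\to\infty$ gives it for the fixation probabilities. ∎

***Fixation times: proof of Theorem 2.*** Fix a set of surviving strategies such that some population has at least two. Let $\Omega$ be the set of states with exactly this support, and let $D$ be the dimension of the corresponding face. At most $d$ strategies can be lost. It therefore suffices to bound the mean exit time $u(n)$ from $\Omega$.

All products below run over the support. On $\Omega$ put
$$\bar\mu=N^{-D}\prod_ix_i^{-1},\qquad x_*=\min_ix_i,\qquad\omega=\bar\mu\sqrt{x_*},$$
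where the minimum is also over the support. The total mass of $\omega$ is at most $C$, because $\sqrt{x_*}\le\prod_ix_i^{1/(2d)}$. For a function $z\ge0$ that vanishes outside $\Omega$, define
$$\mathcal E(z)=N^{2-D}\sum\Big(\prod_{l\ne i,j}x_l^{-1}\Big)\big[z(n+e_i-e_j)-z(n)\big]^2 .$$
The sum runs once over each lattice edge of the face with an endpoint in $\Omega$. We need two inequalities:
$$\sum\bar\mu\,\frac{z^2}{\sqrt{x_*}}\le C\mathcal E(z),\qquad\sum\omega z^q\le C\mathcal E(z)^{q/2}\quad\text{for some }q>2. \tag{13}$$

For the first, assign to each $n\in\Omega$ a pair $i\sim j$ with $x_i=x_*$ and $x_j\ge1/d$. On the line through $n$ in direction $e_i-e_j$, the function $z$ vanishes at $n_i=0$. So $z(n)^2$ is at most $Nx_i$ times the sum of the squared increments on that line. The product over $l\ne i,j$ is constant on the line, and $\sum_{n_i=1}^Nx_i^{-1/2}\le2N$. Summing over lines and pairs proves the inequality.

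For the second, the products in $\mathcal E$ are at least one. The usual Sobolev inequality for lattice functions supported in a cube gives $N^{-D}\sum z^{q_0}\le C\mathcal E(z)^{q_0/2}$ for some $q_0>2$ depending only on $d$. Put $\theta=1/(2d)$ and $a=\prod_ix_i^{-1}\le x_*^{-d}$. Then $a\sqrt{x_*}\le(a/\sqrt{x_*})^{1-\theta}$. Hölder's inequality yields the claim with $q=2(1-\theta)+\theta q_0$.

Now $Lu=-1$ on $\Omega$, and we set $u=0$ elsewhere. Let $u_*=1+\max u$ and $b=u_*-u\ge1$. For $\lambda\ge0$ define
$$z=\big(\ln(u_*/b)-\lambda\big)_+,\qquad\Phi(b)=z-1+e^{-z}.$$
The function $\Phi$ is convex and continuously differentiable, with $\Phi''=b^{-2}$ where $z>0$. It satisfies $0\le\Phi\le z$ and $-\Phi'\le z$. Since $Lb=1$ on $\Omega$, we have there
$$L\Phi(b)=\Phi'(b)+\sum_{n'\ne n}L(n,n')\big[\Phi(b')-\Phi(b)-\Phi'(b)(b'-b)\big],$$
where $b'=b(n')$.

Every bracket is nonnegative. If the jump lowers $z$ by $v>0$, the bracket is at least $e^v-1-v\ge v^2/2$. Each edge on which $z$ varies admits such a jump from a point of $\Omega$. For that jump, $\bar\mu(n)L(n,n')$ is at least a quarter of the weight of the edge in $\mathcal E$. Furthermore, (5) implies $\sum_\Omega\bar\mu\,L\Phi\le(V+C)\sum_\Omega\bar\mu\,\Phi$, because $L\Phi\ge0$ outside $\Omega$ and $\bar\mu$ is proportional to $\mu$ on $\Omega$. Altogether,
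$$\mathcal E(z)\le C(1+V)\sum\bar\mu z .$$

Let $\omega_\lambda$ be the $\omega$-measure of the set $\{z>0\}$. Cauchy–Schwarz and the first inequality in (13) give $\sum\bar\mu z\le C\sqrt{\mathcal E(z)\,\omega_\lambda}$. Hence $\mathcal E(z)\le C(1+V)^2\omega_\lambda$. The second inequality in (13) then gives
$$\omega_{\lambda+v}\le(A/v)^q\,\omega_\lambda^{q/2}\quad\text{for all }v>0,\qquad A=C(1+V).$$
By Stampacchia's lemma [20], a nonnegative nonincreasing function with this property vanishes at $\lambda=2^{q/(q-2)}A\,\omega_0^{1/2-1/q}$. Therefore $\ln u_*\le C(1+V)$.

The mean fixation time from any state is thus at most $\tau=e^{C(1+V)}$. By Markov's inequality and the Markov property, fixation occurs before $t=e\tau\lceil\ln N\rceil$ with probability at least $1-1/N$. Theorem 1, with this $t$ and $\beta=1/N\le\delta$, completes the proof. ∎

***Moran process versus local update: proof of Theorem 3.*** We may assume that $Nw^2\le1$ and that $\delta$ is small. Then $V\le C$ for both rules. We can therefore use the same time $t\le C\ln N$ and the same sample size $K$ for both in the preceding proofs.

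Up to time $t$, each sample is within $C\delta$ of its reference process. The two reference processes have the same initial distribution. Their functions $s_{ij}$ differ by $O(w)$, so their rates differ by factors $1+O(\eta w)$. The relative entropy of their path distributions is thus at most $C\eta^2w^2$ times the expected number of jumps.

By Theorem 2, applied to the reference processes, that number is at most $CK^2$. Pinsker's inequality bounds their distance by $C\eta wK=CNw^2$. Times after $t$, and the fixation probabilities, are covered by (12). ∎

The two games considered in [1] show how much room is left in these results.

***The Prisoner's Dilemma*** has a constant payoff difference, which we normalize to one. Under the local update, $p=(1\pm w)/2$ and $V=0$. As $N\to\infty$ at fixed $w$, the gambler's ruin formula gives the fixation probability $2w/(1+w)$ for a single defector. The diffusion started at $x=1/N$ gives
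$$\frac{1-e^{-2w}}{1-e^{-2Nw}}\longrightarrow1-e^{-2w}.$$
The two limits differ for every $w>0$. Hence accuracy for all initial states requires $w\to0$, and our condition $w\sqrt{\ln N}\to0$ is optimal up to the logarithm.

***The Battle of the Sexes*** shows that the scale $Nw^2$ is sharp. Take the payoffs $\pm1$ of [1]. Let $x$ and $y$ be the frequencies of the first strategy in the two populations, and put $\xi=2x-1$, $\chi=2y-1$ and $r^2=\xi^2+\chi^2$. The drift of the Moran process is
$$\dot\xi=\frac{S(1-\xi^2)\chi}{1+2w\xi\chi},\qquad\dot\chi=-\frac{S(1-\chi^2)\xi}{1-2w\xi\chi}.$$
We add a correction to the constant of motion of the standard replicator dynamics:
$$U=-\ln(1-\xi^2)-\ln(1-\chi^2)+w\,\xi\chi(\xi^2-\chi^2).$$
Along the drift, the logarithms contribute $-8Sw\,\xi^2\chi^2$ and the correction contributes $Sw(6\xi^2\chi^2-\xi^4-\chi^4)$, up to terms $O(Sw\,r^6)$. Thus $\dot U=-Nw^2r^4[1+O(r^2)]$.

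Fix a small $r_0$ such that $\frac34r^2\le U\le\frac54r^2$ and $\dot U\le-\frac12Nw^2r^4$ for $r\le2r_0$. The jumps have size $O(1/N)$ and total rate $O(N^2)$. For large $N$, $r<r_0$ and $0<\kappa\le N$, Taylor's formula gives
$$Le^{\kappa U}\le\kappa e^{\kappa U}\Big[-\tfrac12Nw^2r^4+C(1+\kappa)\Big].$$
Let $Nw^2$ be large and take $\kappa=cNw^2$ with $c$ small. The bracket is then negative for $r\ge r_0/2$. So $Le^{\kappa U}\le C\kappa^2e^{5\kappa r_0^2/16}$ throughout $r<r_0$, whereas $e^{\kappa U}\ge e^{3\kappa r_0^2/4}$ on leaving this disk. Starting from the equilibrium, with $N$ even, Dynkin's formula yields
$$P(r\text{ reaches }r_0\text{ by time }t)\le C(1+t)\,e^{-cNw^2}.$$

For large $Nw^2$, the mean fixation time therefore lies between $Ne^{cNw^2}$ and $Ne^{CNw^2}$ generations. Under the local update it is at most $CN$ generations, by Theorem 2. If $Nw^2\to\infty$, then at time $t=Nw^2$ the local update has reached fixation while the Moran process is still near the equilibrium, both with probability tending to one.

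***In conclusion,*** for the local update in asymmetric conflicts, the Fokker–Planck equation predicts sample distributions at every time, and the final outcome, whenever $w^2\ln N\to0$. This requires no knowledge of the deterministic orbits. For the Moran process in these conflicts, the equation remains accurate through the drift reversal. The two update rules, and with them the standard and adjusted replicator drifts, lead to the same predictions for $N\ll w^{-2}$ and can lead to opposite ones for $N\gg w^{-2}$.

Our bounds concern absolute errors, so they are consistent with the known failure of the Fokker–Planck equation for exponentially rare events [12,13]. We do not claim that the exponent $1/4$ is optimal, and we do not know whether the factor $\ln N$ can be removed.

---

[1] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. Lett. **95**, 238701 (2005).

[2] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. E **74**, 011901 (2006).

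[3] J. C. Claussen, Eur. Phys. J. B **60**, 391 (2007); arXiv:0712.4224.

[4] Y. Sato, E. Akiyama, and J. D. Farmer, Proc. Natl. Acad. Sci. USA **99**, 4748 (2002).

[5] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorem 4.5.4 and Chap. 10.

[6] F. A. C. C. Chalub and M. O. Souza, J. Math. Biol. **68**, 1089 (2014); arXiv:1107.1549.

[7] G. Gackou, A. Guillin, and A. Personne, arXiv:1905.04040.

[8] T. G. Kurtz, Stochastic Process. Appl. **6**, 223 (1978).

[9] S. N. Ethier and M. F. Norman, Proc. Natl. Acad. Sci. USA **74**, 5096 (1977).

[10] A. Prodhomme, arXiv:2010.06861.

[11] I. Eshel and E. Akin, J. Math. Biol. **18**, 123 (1983); J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[12] C. R. Doering, K. V. Sargsyan, and L. M. Sander, Multiscale Model. Simul. **3**, 283 (2005).

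[13] M. Mobilia and M. Assaf, Europhys. Lett. **91**, 10002 (2010); arXiv:0912.0157.

[14] P. Donnelly and T. G. Kurtz, Ann. Probab. **24**, 698 (1996).

[15] W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett, Bernoulli **28**, 1577 (2022).

[16] D. Lacker, Probab. Math. Phys. **4**, 377 (2023).

[17] H. Berestycki, A. Kiselev, A. Novikov, and L. Ryzhik, J. Anal. Math. **110**, 31 (2010).

[18] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963), Theorem 4.

[19] P. Diaconis and D. Freedman, Ann. Probab. **8**, 745 (1980).

[20] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications* (Academic Press, 1980), Chap. II, Lemma B.1.
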